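\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbf{R}}
\newcommand{\form}[1]{\langle #1 \rangle}
\newcommand{\stack}[2]{\begin{pmatrix} #1 \\ #2 \end{pmatrix}}
\newcommand{\x}{\times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{The number of square roots needed to orthonormalize a subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many real square roots are needed to compute an orthonormal basis of an $n$-dimensional subspace of $\R^m$ in exact arithmetic, when rational operations and comparisons are free. If $r=\min(n,m-n)\ge 2$, then $\lceil r/2\rceil+1$ square roots always suffice, and every algorithm needs this many on almost every input. Irving's banded Householder representation needs $r$ on almost every input, but it attains the optimum once every other Householder vector is lengthened by one entry. Our algorithm for the exact optimum takes a number of flops exponential in $r$, while $r/2+O(r/\log r)$ square roots suffice within the usual $O(mn^2)$ flops. For complex subspaces, a single real square root and exponentially many flops suffice.
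\end{abstract}

\end{frontmatter}

Let $A\in\R^{m\times n}$ have rank $n$, with $0<n<m$. The standard algorithms for orthonormalizing the columns of $A$ take at least one square root per column \cite[chap.\ 5]{golub}. Irving \cite{irving} observed that when only the range of $A$ matters, the freedom in the choice of basis can be spent on storage. His banded Householder representation is a product of reflections $G=H_1\cdots H_n$ whose first $n$ columns span $\range(A)$, where the vector defining $H_i$ is supported in positions $i,\dots,i+m-n$. It occupies the optimal $n(m-n)$ floats. A second version applies the same construction to the orthogonal complement. The shorter of the two products has
\begin{equation*}
r=\min(n,m-n)
\end{equation*}
factors, and can be computed with $r$ square roots.

Here we spend the same freedom on square roots, and show that for $r\ge2$ the least possible number is $\lceil r/2\rceil+1$. An \emph{algorithm} will operate on exact real numbers, starting from the entries of $A$ and finitely many constants. It may add, subtract, multiply, divide and compare, all of which we call flops, and it may take square roots of nonnegative numbers.

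Methods without square roots are well known \cite{gentleman,wilson}, but they produce orthogonal vectors which are not normalized. The closest earlier result concerns fields containing $\sqrt{-1}$. There every number is a sum of two squares, so two orthogonal vectors can be normalized for the bilinear form $x^Ty$ with one square root between them. The optimality of the resulting count $\lceil n/2\rceil$ for a generic quadratic form is essentially the known value of the torsion index of $SO(n)$; see \cite{totaro}. However, the bases obtained in this way are not real, and we know of no earlier count below $r$ for real bases.

To use the same pairing over $\R$, we must write many squared lengths as sums of two squares. For two lengths this can be done by making them sides of a triangle with a known base: the foot of the altitude is rational in the data, and its height costs one square root. The following lemma does the same for any number of lengths:

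\begin{lemma}\label{oneroot}
Given nonzero vectors $w_1,\dots,w_k\in\R^m$, one square root and $O(k(m+4^k))$ flops suffice to compute real numbers $\alpha_i,\beta_i$ with
\begin{equation*}
\alpha_i^2+\beta_i^2=w_i^Tw_i, \qquad i=1,\dots,k.
\end{equation*}
\end{lemma}
\begin{proof}
Let $a_i=w_i^Tw_i$. We first scale these numbers so that they are close to 1. The number $c_i=\|w_i\|_1$ lies between $\sqrt{a_i}$ and $\sqrt{ma_i}$. The step $c_i\leftarrow(c_i+a_i/c_i)/2$ preserves $c_i\ge\sqrt{a_i}$ and at least halves $c_i-\sqrt{a_i}$. After $\lceil\log_2(mk)\rceil$ steps we have $c_i<(1+1/k)\sqrt{a_i}$, so $b_i=a_i/c_i^2$ satisfies
\begin{equation}\label{close}
1-1/k<\sqrt{b_i}\le1.
\end{equation}
Define
\begin{equation*}
f=-\prod_{\epsilon\in\{\pm1\}^k}\left(\epsilon_1\sqrt{b_1}+\cdots+\epsilon_k\sqrt{b_k}-(k-1)\right).
\end{equation*}
By (\ref{close}), the factor with all $\epsilon_j=1$ is positive and the other $2^k-1$ factors are negative. Therefore $f>0$.

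The product can be computed by flops alone. Work with polynomials in $\xi_1,\dots,\xi_k$ modulo the relations $\xi_j^2=b_j$, and for $P,Q$ not involving $\xi_j$ put
\begin{equation*}
N_j(P+Q\xi_j)=P^2-b_jQ^2.
\end{equation*}
This is the product of the values of $P+Q\xi_j$ at $\xi_j=\pm\sqrt{b_j}$. Applying $N_j$ to $\xi_1+\cdots+\xi_k-(k-1)$ for each $j\ne i$ in turn leaves $p_i+q_i\xi_i$ with $p_i,q_i\in\R$. Applying $N_i$ as well gives
\begin{equation}\label{norm}
p_i^2-b_iq_i^2=-f \qquad\text{for every } i.
\end{equation}
Since $f>0$ we have $q_i\ne0$, and we may take
\begin{equation*}
\alpha_i=\frac{c_ip_i}{q_i},\qquad \beta_i=\frac{c_i\sqrt f}{q_i}.
\end{equation*}
Then $\alpha_i^2+\beta_i^2=c_i^2b_i=a_i$, and $\sqrt f$ is the only square root taken.

Once the $2^k$ products of subsets of the $b_j$ are tabulated, squaring a polynomial in $l$ of the variables takes $O(4^l)$ flops. Hence each pair $p_i,q_i$ costs $O(4^k)$ flops.
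\qed\end{proof}

The use of norms in (\ref{norm}) is a standard device from the theory of quadratic forms: it says that $\sqrt f$ splits all of the quaternion algebras $(-1,b_i)$ \cite[chap.\ III]{lam}. What matters here is that $f$ can be made positive. Combining the lemma with the band structure of \cite{irving} gives our factorization:

\begin{theorem}\label{upper}
Let $A\in\R^{m\times n}$ have rank $n$, with $0<n<m$, and let $k\ge1$ be an integer. Using
\begin{equation*}
\left\lceil\frac r2\right\rceil+\left\lceil\frac{\lfloor r/2\rfloor}{k}\right\rceil
\end{equation*}
square roots and $O(mn^2+r4^k)$ flops, we can compute a factorization
\begin{equation*}
A=G\stack{B}{0}\quad\text{if } r=n,\qquad A=G\stack{0}{B}\quad\text{if } r<n,
\end{equation*}
where $B\in\R^{n\times n}$ and
\begin{equation*}
G=H_1\cdots H_r,\qquad H_i=I-\frac{2v_iv_i^T}{v_i^Tv_i}.
\end{equation*}
The vector $v_i$ has $i$th component 1 and is supported in positions $i,\dots,m-r+i^+$, where $i^+=\min(r,2\lceil i/2\rceil)$. In particular, $G$ occupies $n(m-n)+\lfloor r/2\rfloor$ floats.
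\end{theorem}
\begin{proof}
Suppose first that $r=n$. For $i=n,n-1,\dots,2$, use a column interchange and Gaussian elimination among the first $i$ columns to clear row $m-n+i$ in the first $i-1$ columns. Afterwards column $i$ is supported in the first $m-n+i$ positions. Gram--Schmidt without normalization then gives an orthogonal basis $w_1,\dots,w_n$ of $\range(A)$ with the same property. So far we have taken no square roots.

Split the $\lfloor n/2\rfloor$ vectors $w_i$ with $i$ odd and $i<n$ into $\lceil\lfloor n/2\rfloor/k\rceil$ groups of size at most $k$, and apply Lemma~\ref{oneroot} to each group. For each such $i$, take one more square root to form
\begin{equation*}
\tilde w_{i+1}=\sqrt{\frac{w_i^Tw_i}{w_{i+1}^Tw_{i+1}}}\;w_{i+1},
\end{equation*}
and set
\begin{equation*}
u_i=\frac{\alpha_iw_i+\beta_i\tilde w_{i+1}}{w_i^Tw_i},\qquad
u_{i+1}=\frac{-\beta_iw_i+\alpha_i\tilde w_{i+1}}{w_i^Tw_i}.
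\end{equation*}
The vectors $w_i$ and $\tilde w_{i+1}$ are orthogonal and both have squared length $\alpha_i^2+\beta_i^2$, so $u_i,u_{i+1}$ is an orthonormal basis of their span. If $n$ is odd, normalize $w_n$ with one further square root to get $u_n$. We now have an orthonormal basis of $\range(A)$ in which $u_i$ is supported in the first $m-n+i^+$ positions, and we have used the stated number of square roots.

Householder QR needs no square roots when the columns are already orthonormal. Indeed, suppose that $H_{i-1}\cdots H_1$ maps $u_j$ to $\pm e_j$ for all $j<i$. Then $y=H_{i-1}\cdots H_1u_i$ is a unit vector whose first $i-1$ components vanish. Since $i^+$ is nondecreasing, $y$ also vanishes beyond position $m-n+i^+$. Choose $\eta=\pm1$ with $\eta y_i\ge0$ and put
\begin{equation}\label{house}
v_i=\frac{y+\eta e_i}{y_i+\eta}.
\end{equation}
This vector has the required form, and $H_i$ fixes $e_1,\dots,e_{i-1}$ and maps $y$ to $-\eta e_i$. After $n$ steps the first $n$ columns of $G$ are $\pm u_1,\dots,\pm u_n$, so the last $m-n$ rows of $G^TA$ vanish. Figure~\ref{pattern} shows the patterns of zeros.

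If $r<n$, compute a basis of the nullspace of $A^T$ by Gaussian elimination, and apply the first case to this $m\times r$ matrix. The first $r$ columns of $G$ are then orthogonal to $\range(A)$, so the first $r$ rows of $G^TA$ vanish.

In both cases Lemma~\ref{oneroot} accounts for $O(r(m+4^k))$ flops and the remaining steps for $O(mn^2)$. The vector $v_i$ has $m-r$ entries to store, and one more if $i$ is odd and $i<r$.
\qed\end{proof}

\begin{figure}
\begin{equation*}
\begin{array}{ccccc}
\left(\begin{smallmatrix}
\x&\x&\x&\x\\ \x&\x&\x&\x\\ \x&\x&\x&\x\\ \x&\x&\x&\x\\
\x&\x&\x&\x\\ 0&\x&\x&\x\\ 0&0&\x&\x\\ 0&0&0&\x
\end{smallmatrix}\right)
&\Rightarrow&
\left(\begin{smallmatrix}
\x&\x&\x&\x\\ \x&\x&\x&\x\\ \x&\x&\x&\x\\ \x&\x&\x&\x\\
\x&\x&\x&\x\\ \bullet&\x&\x&\x\\ 0&0&\x&\x\\ 0&0&\bullet&\x
\end{smallmatrix}\right)
&\Rightarrow&
\left(\begin{smallmatrix}
1&0&0&0\\ \x&1&0&0\\ \x&\x&1&0\\ \x&\x&\x&1\\
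\x&\x&\x&\x\\ \bullet&\x&\x&\x\\ 0&0&\x&\x\\ 0&0&\bullet&\x
\end{smallmatrix}\right)\\[5ex]
(w_1\ \cdots\ w_4)&&(u_1\ \cdots\ u_4)&&(v_1\ \cdots\ v_4)
\end{array}
\end{equation*}
\caption{\label{pattern} The case $m=8$, $n=4$, where three square roots replace four. Normalizing the columns in pairs fills in the entries marked $\bullet$, which are zero in Irving's representation.}
\end{figure}

For $r\ge2$, the choice $k=\lfloor r/2\rfloor$ uses $\lceil r/2\rceil+1$ square roots. The choice $k=\lfloor\log_2r\rfloor$ uses $r/2+O(r/\log r)$ square roots and only $O(mn^2)$ flops. In either case a product $Gx$ takes $4n(m-n)+O(r)$ flops, as it does for the original band.

If we instead normalize each $w_i$ separately, the same proof computes Irving's representation with $r$ square roots. We show next that this cannot be reduced without changing the band.

Fix an algorithm, and let $F_*\subset\R$ be the field generated by its constants. Since $F_*$ is countable, the entries of almost every $A$ are algebraically independent over $F_*$. For such an $A$, put $K=F_*(A)$. After $j$ square roots, all numbers computed lie in a field $L$ with
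\begin{equation}\label{tower}
K\subset L\subset\R,\qquad [L:K]\le2^j.
\end{equation}
Call a subspace $S\subset\R^m$ \emph{generic} for $K$ if
\begin{equation}\label{generic}
S=\range\stack{C}{I},\qquad K=F_0(C),
\end{equation}
where the entries of $C$ are algebraically independent over the subfield $F_0$. The range of $A$ is generic: multiply $A$ on the right by the inverse of its bottom $n\times n$ block, and adjoin the entries of that block to $F_*$ to get $F_0$. Using the top block instead gives
\begin{equation*}
\range(A)=\range\stack{I}{D},\qquad \range(A)^\perp=\range\stack{-D^T}{I},
\end{equation*}
so the orthogonal complement is generic too.

\begin{theorem}\label{band}
For almost every $A\in\R^{m\times n}$, an algorithm which computes the first version of Irving's representation takes at least $n$ square roots, and one which computes the second version takes at least $m-n$.
\end{theorem}
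\begin{proof}
It suffices to treat the first version for a subspace $S$ as in (\ref{generic}), whose dimension we call $n$. Let $L\supset K$ contain the entries of $G$, and let $a_1,\dots,a_n$ be the columns of the matrix in (\ref{generic}). Since $H_je_i=e_i$ for $j>i$, the column $Ge_i=H_1\cdots H_ie_i$ vanishes in its last $n-i$ positions. It therefore lies in the span of $a_1,\dots,a_i$. Hence $Ge_i=\pm w_i/\|w_i\|$, where $w_i\in K^m$ is the $i$th unnormalized Gram--Schmidt vector of $a_1,\dots,a_n$. Thus $L$ contains every $\|w_i\|$.

Fix $i$, and write $x=C_{1i}$ and $a_i=xe_1+a$. If $P$ projects orthogonally onto the complement of the span of $a_1,\dots,a_{i-1}$, then
\begin{equation*}
\|w_i\|^2=\|xPe_1+Pa\|^2.
\end{equation*}
The vectors $e_1,a,a_1,\dots,a_{i-1}$ are linearly independent, so $Pe_1$ and $Pa$ are independent and this quadratic in $x$ has nonzero discriminant. Its coefficients lie in the field $M$ generated by $F_0$, the other entries of $C$, and $\|w_1\|,\dots,\|w_{i-1}\|$. These norms are algebraic in the earlier columns of $C$, so $x$ is transcendental over $M$. The quadratic is therefore not a square in $M(x)=K(\|w_1\|,\dots,\|w_{i-1}\|)$. Each $\|w_i\|$ doubles the degree, so $[L:K]\ge2^n$ and (\ref{tower}) applies.
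\qed\end{proof}

A lower bound for arbitrary orthonormal bases requires some facts about quadratic forms. All fields below have characteristic zero. Write $\form{a_1,\dots,a_j}$ for the form $\sum a_ix_i^2$, and $j\form{a}$ for $\form{a,\dots,a}$. The Witt group $W(F)$ consists of the nondegenerate forms over $F$ modulo hyperbolic planes $\form{1,-1}$. Forms with the same class and dimension are isometric. A form which is anisotropic (has no nontrivial zero) has the least dimension in its class, and it stays anisotropic over a rational function field \cite{lam}. We also need three classical results.
\begin{enumerate}
\item[(i)] For every power of two $s$, every subfield of $\R$ has an extension of \emph{level} $s$, in which $-1$ is a sum of $s$ squares and no fewer. Over such a field $s\form1$ is anisotropic and $2s\form1$ is hyperbolic. This is due to Pfister \cite{pfister}; see \cite[chap.\ XI]{lam}.
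\item[(ii)] A valuation on $K'$ with value group $\Gamma$ and residue field $F$ extends to any finite extension $L'$. If $\Gamma'$ and $F'$ are the new value group and residue field, then $[L':K']\ge[\Gamma':\Gamma]\,[F':F]$ \cite[chap.\ 3]{engler}.
\item[(iii)] If $L'$ has a valuation $\nu$ with value group $\Gamma'$ and residue field $F'$, there is an additive map $\partial:W(L')\to W(F')$ such that $\partial\form a=0$ if $\nu(a)\notin2\Gamma'$, and $\partial\form a=\form{\overline{a/c^2}}$ if $\nu(a)=2\nu(c)$. The bar denotes the residue class.
\end{enumerate}

The map in (iii) is Springer's residue map \cite{springer}. It is often stated only for discrete valuations, so we recall why it exists in general. The group $W(L')$ is generated by the $\form a$ subject to $\form{ac^2}=\form a$, $\form a+\form{-a}=0$, and
\begin{equation*}
\form a+\form b=\form{a+b}+\form{ab(a+b)}\qquad(a+b\ne0)
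\end{equation*}
\cite[chap.\ IV]{milnor}. The formula for $\partial$ respects the first two relations, and it ignores factors with residue 1. For the third relation, assume $\nu(a)\le\nu(b)$. If $\nu(a)<\nu(b)$, then $(a+b)/a$ has residue 1 and the images of the two sides agree term by term. If $\nu(a)=\nu(b)<\nu(a+b)$, then $-b/a$ has residue 1 and both sides map to zero. If all three values are equal, either every term maps to zero or we obtain the same relation over $F'$.

Passing to a valued field on which a form has independent diagonal entries is a standard source of lower bounds; see for example \cite{chernousov}. To find the last square root, we choose a residue field whose level depends on $r$.

\begin{theorem}\label{lower}
Let $r=\min(n,m-n)\ge2$. Any algorithm which computes an orthonormal basis of $\range(A)$ takes at least $\lceil r/2\rceil+1$ square roots for almost every $A\in\R^{m\times n}$.
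\end{theorem}
\begin{proof}
Let $L$ be as in (\ref{tower}) and contain the entries of the basis. We show that $[L:K]\ge2^{\lceil r/2\rceil+1}$. The reflections (\ref{house}) extend any orthonormal set in $L^m$ to an orthonormal basis of $L^m$, so both $\range(A)$ and its complement have orthonormal bases over $L$. Let $S$ be one of these two subspaces with dimension $r$, and write it as in (\ref{generic}). Then the form with matrix $C^TC+I$ is isometric to $r\form1$ over $L$. Note that $m\ge2r$, and put $h=2\lfloor r/2\rfloor$.

\emph{The residue field.} If $r$ is even, let $s$ be the largest power of two dividing $r$, and let $F\supset F_0$ have level $s$. By (i), the form $2r\form1$ over $F$ is a sum of $h$ hyperbolic planes, while
\begin{equation}\label{even}
r\form1=s\form1\ne0\quad\text{in } W(F).
\end{equation}

If $r$ is odd, choose $\delta=\pm1$ with $r\equiv\delta\pmod4$, and let $s\ge4$ be the largest power of two dividing $r-\delta$. Let $F_1\supset F_0$ have level $s$, and put $F=F_1(x)$ for an indeterminate $x$. In $W(F)$ we have $2r\form1=\form{\delta,\delta}$. Hence $2r\form1$ is the sum of $h$ hyperbolic planes and the form $\form{\delta,\delta}$, which represents $g=\delta(1+x^2)$. Since $s\form1=s\form{-1}$ in $W(F)$, we also have $r\form1=s\form{-\delta}+\form\delta=(s-1)\form{-\delta}$. Therefore
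\begin{equation}\label{odd}
r\form1-\form g=\varphi\quad\text{in } W(F),\qquad
\varphi=\form{-\delta,\dots,-\delta,-\delta(1+x^2)},
\end{equation}
where $\varphi$ has dimension $s$. The quadratic extension $E=F(\sqrt{1+x^2})$ is a rational function field over $F_1$, generated by $x+\sqrt{1+x^2}$. Over $E$ the form $\varphi$ becomes $s\form{-\delta}$. Thus $\varphi$ is anisotropic over $E$, and hence also over $F$.

\emph{The valuation.} In both cases, $F^m$ with its standard bilinear form contains $h$ mutually orthogonal hyperbolic planes. Choose a basis $y_i,y_i'$ of the $i$th plane with $y_i^Ty_i=y_i'^Ty_i'=0$ and $2y_i^Ty_i'=1$. Let $t_1,\dots,t_h$ be indeterminates, and let $A_0$ have columns $y_i+t_iy_i'$. If $r$ is odd, append a column $y\in F^m$ which is orthogonal to these planes and has $y^Ty=g$. Then
\begin{equation*}
A_0^TA_0=\diag(t_1,\dots,t_h,g),
\end{equation*}
where here and below $g$ is omitted if $r$ is even.

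Let $Z$ be an $m\times r$ matrix of further indeterminates, and put
\begin{equation*}
A'=A_0+Z,\qquad K'=F(t_1,\dots,t_h,Z).
\end{equation*}
Assign real values $0<\nu(t_i)<1<\nu(Z_{jl})$ which are linearly independent over the rationals, and give each polynomial over $F$ the least value of its monomials. This defines a valuation on $K'$ with residue field $F$. Its value group $\Gamma$ is free abelian, with the assigned values as a basis.

The entries of $A'^TA'-A_0^TA_0$ have value greater than 1, while the diagonal entries of $A_0^TA_0$ have value less than 1. Each step of symmetric Gaussian elimination on $A'^TA'$ therefore changes the remaining entries only by terms of value greater than 1. It follows that the form $\psi$ with matrix $A'^TA'$ has a diagonalization whose entries are $t_1,\dots,t_h,g$, each multiplied by a factor with residue 1.

The entries of $A'$ are algebraically independent over $F_0$. The same is then true of the matrix $C'$ obtained by writing $\range(A')$ in the form (\ref{generic}). Thus $C\mapsto C'$ embeds $K$ into $K'$ over $F_0$. Extend this to an embedding of $L$ into an algebraic closure of $K'$, and let $L'$ be generated by $K'$ and the image of $L$. Then
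\begin{equation}\label{split}
[L':K']\le[L:K],\qquad \psi\cong r\form1\quad\text{over } L'.
\end{equation}
Extend $\nu$ to $L'$, with value group $\Gamma'$ and residue field $F'$.

\emph{The degree.} Let $z$ be the number of indices $i$ with $\nu(t_i)\in2\Gamma'$. If $\nu(t_j)\notin2\Gamma'$, multiply both forms in (\ref{split}) by $t_j$ and apply $\partial$. The right side gives zero. The left side gives a form with one entry for each $i$ such that $\nu(t_i)\equiv\nu(t_j)\pmod{2\Gamma'}$, so the number of these $i$ is even. Consequently $z$ is even, and the $\nu(t_i)$ span a subspace of dimension at most $(h-z)/2$ in $\Gamma'/2\Gamma'$.

The $\nu(t_i)$ are independent in $\Gamma/2\Gamma$, so the kernel of $\Gamma/2\Gamma\to\Gamma'/2\Gamma'$ has dimension at least $(h+z)/2$. Division by two embeds this kernel into $\Gamma'/\Gamma$. By (ii),
\begin{equation}\label{degree}
[L:K]\ge2^{(h+z)/2}\,[F':F].
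\end{equation}
Applying $\partial$ directly to (\ref{split}) shows that the class in (\ref{even}) or (\ref{odd}) is represented over $F'$ by a form of dimension $z$.

If $r$ is even, we must show that (\ref{degree}) is at least $2^{h/2+1}$. This is clear for $z\ge2$. For $z=0$ the nonzero class (\ref{even}) vanishes over $F'$, so $[F':F]\ge2$.

If $r$ is odd, we must show that (\ref{degree}) is at least $2^{h/2+2}$. This is clear for $z\ge4$. For $z=2$ the form $\varphi$, of dimension $s\ge4$, is isotropic over $F'$, so $[F':F]\ge2$. For $z=0$ it is hyperbolic over $F'$. Since 4 divides $s$, its determinant $1+x^2$ is then a square in $F'$, so $F'$ contains a copy of $E$. But $\varphi$ is anisotropic over $E$, so $F'$ is strictly larger and $[F':F]\ge4$.
\qed\end{proof}

Theorems~\ref{upper} and~\ref{lower} show that the optimal count is exactly $\lceil r/2\rceil+1$ whenever $r\ge2$. For $r=1$ it is one, because the unit vector spanning the line $\range(A)$ or $\range(A)^\perp$ requires $\|w_1\|$, as in Theorem~\ref{band}. Irving's representation therefore minimizes the number of square roots precisely when $r\le3$. The lower bound places no restriction on storage: it holds for every representation from which an orthonormal basis can be recovered by flops.

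The pairing of columns, and with it the term $r/2$, is special to real subspaces. In the complex case the two numbers from Lemma~\ref{oneroot} fit into a single scalar:

\begin{theorem}\label{complex}
Let $A\in\mathbf{C}^{m\times n}$ have rank $n$ and be given by its real and imaginary parts, and let $k\ge1$ be an integer. Using $\lceil n/k\rceil$ real square roots and $O(mn^2+n4^k)$ flops, we can compute $A=UR$, where $U^*U=I$ and $R$ is upper triangular with complex diagonal. In particular, one real square root suffices.
\end{theorem}
\begin{proof}
Let $w_1,\dots,w_n$ be the unnormalized Gram--Schmidt vectors of $A$. View them as vectors in $\R^{2m}$ and apply Lemma~\ref{oneroot} to $\lceil n/k\rceil$ groups of size at most $k$. Let $U$ have columns $w_j/(\alpha_j+\mathrm{i}\beta_j)$, and set $R=U^*A$.
\qed\end{proof}

\section{Application}

These results concern exact computation, where each independent square root doubles the degree of the field in which later arithmetic takes place. For example, take a generic 32-dimensional subspace of $\R^{64}$. Irving's representation occupies 1024 numbers, which generate an extension of degree $2^{32}$ over the field of the data. Theorem~\ref{upper} uses 1040 numbers, and the degree is at most $2^{24}$ for $k=2$ and at most $2^{20}$ for $k=4$. For $k=16$ it is $2^{17}$, which by the proof of Theorem~\ref{lower} is the least possible for any orthonormal basis.

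The saving carries over to the hierarchically semiseparable representations \cite{hss} which motivated \cite{irving}. These attach a subspace to each node of a tree, contained in the direct sum of the subspaces of its children. Lemma~\ref{oneroot} does not require its vectors to come from the same subspace, so one group may serve several nodes. Given bases for $N$ such subspaces of even dimension $n$, we can orthonormalize all of them with $Nn/2+\lceil Nn/(2k)\rceil$ square roots in place of $Nn$. The rotation $\diag(U_1,U_2)^TU$ linking a node to its children then needs only flops.

We claim no speedup in floating point arithmetic, where a square root is inexpensive, and we have not analyzed the rounding errors in Lemma~\ref{oneroot}. We also do not know whether the exact optimum $\lceil r/2\rceil+1$ can be attained with polynomially many flops.

\end{document}
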